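# Page Sampling for Equi-Height Histograms: How close to optimal on every table?

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that builds a histogram from random disk pages must decide when to stop, and the right moment depends on how values are clustered in pages. We determine how well this can be done for equi-height histograms with $k$ buckets, all of which must be within a factor $1\pm f$ of the ideal size with probability $1-\gamma$, where $f\le 1/2$ and $\gamma\le 1/10$. Pages are drawn uniformly with replacement, and duplicates may be split between buckets. We define an explicit function $R$ of the table and give a cross-validation algorithm that is correct on all tables and reads $O(R)$ pages in expectation. Any algorithm that is correct on all tables, *even one designed for the table at hand*, needs $\Omega(R/\rho)$ pages, where

$$\rho=1+\frac{\ln\min\{k,1/f\}}{\ln(1/\gamma)}.$$

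Thus, when $\gamma\le f$, our algorithm is optimal on *every* table up to an absolute constant, whatever the number of buckets and the page size. We also show that, for a suitable page size, every algorithm loses a factor $\Omega(\rho)$ on some table.

## 1 Introduction

Query optimizers depend on histograms, and histograms of large tables are built from samples. Since storage is read a page at a time, one would like to use every tuple on a sampled page. A page of unrelated tuples is worth many independent samples, while a page from a sorted table is worth about one. The amount of sampling that is enough is therefore a property of the individual table.

Chaudhuri, Motwani, and Narasayya [5] posed this problem for equi-height histograms under their *max error* metric. They proposed doubling the sample until a fresh sample confirms the current histogram, and argued that this reads nearly the minimum number of pages for the given layout. They were explicit that their argument was not a proof. There are three obstacles to a proof:

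- A validation sample can agree with a bad histogram, by chance or because both samples miss the same rare pages.
- All $k$ buckets must be accurate at once. This costs a factor $\log k$ on some tables and nothing on others.
- Many histograms are acceptable. An algorithm designed for one table may put its separators where the noise is low, or choose them at random.

We resolve the question up to constant factors, in the sampling model of Section 2.1. Our contributions are:

(a) We define a quantity $R$ for each table, and show that cross-validation, with a suitable starting size and one additional check, is always correct and reads $O(R)$ pages in expectation.

(b) We prove a lower bound of $\Omega(R/\rho)$ for each individual table. When $\gamma\le f$, as in the setting $f=0.1$, $\gamma=0.01$ considered in [5], the optimal cost of every table is therefore $\Theta(R)$.

(c) For tables with sufficiently many pages, stored in random order, we extend the lower bound to algorithms that know the table size and choose which pages to read.

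(d) We prove that the factor $\rho$ is unavoidable for a suitable page size. The proof exploits the freedom to choose among acceptable histograms.

Section 2 gives the model, states the results, and evaluates them on examples. Section 3 presents the algorithm. Section 4 proves the lower bound for each table, and Section 5 shows that $\rho$ is optimal. We count only page reads and do not optimize constants.

### 1.1 Related Work

Bounds for record-level sampling appear in [5, 9]. Chaudhuri, Das, and Srivastava [4] replaced repeated cross-validation by a two-phase method that predicts the sample size from a first sample. Comparing an algorithm with every correct algorithm on every input is known as instance optimality [8]. A version that disregards the order of the input appears in [1].

The closest work is that of Narayanan, Rozhoň, Tětek, and Thorup [13], which builds on Dagum, Karp, Luby, and Ross [6]. They give instance-optimal block sampling for one mean, and nearly instance-optimal sampling for one quantile. For frequency vectors and distribution functions with additive error $\epsilon$, they come within a factor

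$$O\!\left(\log\log\frac1\epsilon\cdot\Big(1+\frac{\log(1/\epsilon)}{\log(1/\gamma)}\Big)\right)$$

of optimal. These tasks differ from ours, and we compare the bounds in Section 2.4. Sequential problems with several correct answers were studied by Degenne and Koolen [7] in the limit $\gamma\to0$.

We borrow several ideas. The doubling loop is from [5]. Checking a sample variance, and proving lower bounds by hiding or reweighting samples, are standard for a single mean [6, 13]. The truncated second moment method is standard in sparse detection [10]. The inner product test in Section 5.3 is a simple case of mean testing as in [3].

## 2 The Sampling Cost of a Table

### 2.1 Pages, Histograms, and Algorithms

Values are integers. To accommodate duplicates, we regard a tuple with value $v$ as spread uniformly over $[v,v+1)$ and allow real separators. A *page* of $b$ tuples is then an atomless probability measure $\mu$, where $\mu(I)$ is the fraction of the page that lies in $I$.

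A *table* is a finite list of pages, which we identify with the distribution $P$ of a uniformly chosen page. For any finitely supported distribution $P$ on pages, $\bar P(I)=\mathbf E_P\,\mu(I)$ is the *mass* of $I$.

Fix an integer $k\ge2$, a rational $0<f\le1/2$, and $0<\gamma\le1/10$. Throughout,

$$\epsilon=\frac fk,\qquad \lambda=\ln\frac1\gamma,\qquad L=\ln\min\Big\{k,\frac1f\Big\},\qquad \rho=1+\frac L\lambda,\qquad w=\min\Big\{f,\frac1k\Big\}.$$

All implied constants are absolute.

**Definition 1** *A histogram $H$ consists of $k-1$ separators, which divide the line into buckets $B_1,\dots,B_k$. Its max error and its second moment on $P$ are*

$$\Delta_P(H)=\max_j\Big|\bar P(B_j)-\frac1k\Big|,\qquad v_P(H)=\max_j\mathbf E_P\Big(\mu(B_j)-\frac1k\Big)^2 .$$

*It is* valid *if $\Delta_P(H)\le\epsilon$, and* perfect *if $\Delta_P(H)=0$.*

For a table of $n$ tuples, a valid histogram is what [5] calls $(fn/k)$-deviant.

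**Definition 2** *An algorithm knows $k,f,\gamma,b$, draws independent pages from $P$, and decides when to stop. It is* correct *if, on every table with page size $b$, it outputs a valid histogram with probability at least $1-\gamma$. Its* cost *on $P$ is the expected number of pages drawn. The infimum of this cost over correct algorithms is $\mathrm{OPT}(P)$.*

The algorithms competing in $\mathrm{OPT}(P)$ may have a full description of $P$ built in. They must, however, remain correct on tables of all lengths, including tables with duplicates.

The *rank* of a point $s$ is $\bar P((-\infty,s])$. For a page of $P$, the quantity $\mu((s,s'])$ depends only on the ranks of $s$ and $s'$. When analyzing one table, we may thus take the domain to be $[0,1]$ and mass to be length.

### 2.2 A Measure of Clustering

Let $H^*$ be a perfect histogram for $P$, with buckets $B_j^*$. For a random page, put

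$$X_j=\mu(B_j^*),\qquad Z_j=|X_j-1/k|,\qquad \sigma_j^2=\mathbf E Z_j^2,\qquad \sigma^2=\max_j\sigma_j^2 .$$

Let $\psi(x)=e^x-1-x$. For $x>0$, the ratio $\psi(x)/x^2$ is increasing, is at least $1/2$, and is at most $1$ when $x\le1$. Also $0\le\psi(-x)\le\psi(x)$ and $e^{x/2}\le1+\psi(x)/x\le e^x$.

**Definition 3** *Let $t_j$ be the unique positive solution of $\mathbf E\,\psi(tZ_j)=\epsilon t$, with $t_j=\infty$ if $Z_j\equiv0$. Define, with $r$ ranging over the reals,*

$$R(P)=\min\Big\{r\ge\frac{\lambda+L}{\epsilon}\ :\ \sum_{j=1}^k e^{-\epsilon t_jr}\le\gamma\Big\}.$$

A small $t_j$ indicates that bucket $j$ is unevenly distributed over the pages. The properties of $\psi$ give

$$\mathbf E\,\psi(tZ_j)\le\frac{\epsilon t^2}{t_j}\quad\text{for }0\le t\le t_j, \tag{1}$$

$$\frac{\sigma_j^2}{2\epsilon}\le\frac1{t_j}\le\max\Big\{1,\frac{\sigma_j^2}{\epsilon}\Big\}. \tag{2}$$

### 2.3 Upper and Lower Bounds

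**Theorem 1** *The algorithm of Section 3.1 is correct, and its cost on every table $P$ is $O(R(P))$.*

**Theorem 2** *For every table $P$, $\mathrm{OPT}(P)=\Omega(R(P)/\rho)$.*

**Theorem 3** *For all $k,f,\gamma$ as above, there is a page size $b$ for which every correct algorithm has cost $\Omega(\rho\cdot\mathrm{OPT}(P))$ on some table $P$.*

The best factor by which one algorithm can approximate OPT, over all tables and page sizes, is therefore $\Theta(\rho)$. For fixed $f$, it stays bounded as $k$ grows. The following case is of most interest.

**Corollary 1** *If $\gamma\le\max\{f,1/k\}$, then $\mathrm{OPT}(P)=\Theta(R(P))$ for every table $P$, and the algorithm of Section 3.1 has cost $O(\mathrm{OPT}(P))$.*

### 2.4 Examples and Comparison with Earlier Bounds

In both examples we take $\gamma\le f$, so that Corollary 1 applies.

**Example 1** Suppose that pages are filled at random, so that $bX_j$ is binomial with parameters $b$ and $1/k$. By (2), $t_j\le4fb$. The binomial moment generating function gives $\mathbf E\psi(tZ_j)\le4t^2/(bk)$ for $t\le\min\{b,\sqrt{bk}\}$, so $t_j\ge\min\{fb/4,\sqrt{bk}\}$. Hence

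$$\mathrm{OPT}=\Theta\Big(\frac{k\ln(1/\gamma)}f+\frac{k\ln(k/\gamma)}{bf^2}\Big).$$

Larger pages help in proportion to their size until the first term takes over.

**Example 2** Suppose that a fraction $\alpha$ of the pages each lie inside one perfect bucket, equally many in each, and that the other pages have $X_j=1/k$ for all $j$. Then $\frac\alpha k\psi(t/2)\le\mathbf E\psi(tZ_j)\le\frac{2\alpha}k\psi(t)$. So $t_j=\Theta(\ln(1+f/\alpha))$, and

$$\mathrm{OPT}=\Theta\Big(\frac kf\Big[\ln\frac1\gamma+\frac{\ln(k/\gamma)}{\ln(1+f/\alpha)}\Big]\Big).$$

For $\alpha\ge f$ this is $\Theta(\alpha k\ln(k/\gamma)/f^2)$. Making the other pages random can only decrease $t_j$. A table in which one page in five is clustered thus costs a constant fraction of what a sorted table costs, however large $b$ is. The informal estimate in [5, Section 4.1] was a 25% increase over a random layout.

Two natural approaches fall short of Corollary 1. The first is to learn the distribution function to within $\epsilon$, as in [13], and read off separators. On a sorted table ($\alpha=1$), this takes $\Omega(k^2/f^2)$ pages.

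The second is to combine variance estimates with a union bound over buckets, which leads to $\ln(k/\gamma)(\sigma^2/\epsilon^2+1/\epsilon)$ pages. For fixed $f$ and $\gamma$, this is of order $k\ln k$ both when $\alpha=f$ and when $\alpha=f/\sqrt k$. The optimal costs in these two cases are of order $k\ln k$ and $k$.

## 3 Cross-Validation with a Second Moment Check

### 3.1 The Algorithm

Let $c_1=220$, $c_2=160c_1^2$, and $\tau_r=r\epsilon^2/(c_2\lambda)$. We treat a sample of pages as a table in its own right.

**Adaptive Algorithm:**

1. Set $r=\lceil c_2\lambda/\epsilon\rceil$ and draw $r$ pages.
2. Build a perfect histogram $H$ for the $r$ pages drawn so far.
3. Draw a fresh sample $S$ of $r$ pages.
4. If $\Delta_S(H)\le\epsilon/2$ and $v_S(H)\le\tau_r$, **output** $H$.
5. Otherwise, double $r$ and go to Step 2.

Note that $\tau_r\ge\epsilon$ in every round. The substantive changes from [5] are the starting size, which does not shrink with $b$, and the second condition in Step 4.

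### 3.2 Correctness

The histogram under test changes from round to round. The next lemma shows that its second moment cannot change much unless its error is large.

**Lemma 1** *For every table and all histograms $H$ and $H'$,*
$$v(H')\le c_1\big(v(H)+\Delta(H)+\Delta(H')\big).$$

**Proof.** Write $v=v(H)$ and $\delta=\Delta(H)+\Delta(H')$. If $\delta\ge1/(4k)$, the inequality $(\mu(B_j')-1/k)^2\le\mu(B_j')+1/k$ gives $v(H')\le2/k+\delta\le9\delta$. We may therefore assume that all buckets of both histograms have mass between $3/(4k)$ and $5/(4k)$.

Let $I$ be a subinterval of a bucket $B$ of $H$. Either $\mu(I)\le2/k$ or $\mu(I)\le2|\mu(B)-1/k|$. Hence $\mathbf E\mu(I)^2\le2\bar P(I)/k+4v$. An arbitrary interval $I$ of mass at most $5/(4k)$ meets at most three buckets of $H$ in positive mass, and so satisfies

$$\mathbf E\mu(I)^2\le6\bar P(I)/k+36v. \tag{3}$$

If $\delta\ge1/k^2$, apply (3) to $B_j'$. This gives $\mathbf E(\mu(B'_j)-1/k)^2\le\mathbf E\mu(B_j')^2+1/k^2\le9\delta+36v$.

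If $\delta<1/k^2$, corresponding separators of $H$ and $H'$ differ in rank by at most $k\delta<1/k$. Thus $\mu(B_j')=\mu(B_j)\pm\mu(I)\pm\mu(I')$ for two intervals of mass at most $k\delta$. By (3), $v(H')\le3(v+12\delta+72v)$. ∎

**Proof of Theorem 1 (correctness).** Condition on the pages drawn before Step 3 of a round. Suppose that $\delta=\Delta_P(H)>\epsilon$, and let $v=v_P(H)$.

Bernstein's inequality [2] states that the mean of $r$ independent copies of a $[0,1]$ variable with variance at most $v$ deviates by $x$ in a given direction with probability at most $\exp(-rx^2/(2v+2x/3))$. To pass the first check, the worst bucket must deviate by at least $\delta/2$. This has probability at most

$$\exp\Big(-\frac{r\delta^2}{8(v+\delta)}\Big). \tag{4}$$

There are three cases.

(i) If $v\le\delta$, then (4) is at most $e^{-r\epsilon/16}$.

(ii) If $v\ge2\tau_r$, passing the second check requires a mean of $[0,1]$ variables with expectation $v$ to be at most $v/2$. By Chernoff's bound, this has probability at most $e^{-rv/8}\le e^{-r\epsilon/16}$.

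(iii) Suppose that $\delta<v<2\tau_r$, and put $V=\sigma^2+\epsilon$. Lemma 1 gives $\sigma^2\le c_1(v+\delta)$, so this case can occur only in rounds with $V\le5c_1\tau_r$. Applied in the other direction, it gives $v+\delta\le2c_1(\sigma^2+\delta)$. Since $\delta^2/(\sigma^2+\delta)\ge\epsilon^2/V$, the bound (4) is at most $\exp(-r\epsilon^2/(16c_1V))$. In the rounds in question, this exponent is at least $c_2\lambda/(80c_1^2)=2\lambda$.

We also have $r\epsilon/16\ge2\lambda$ in every round. Both exponents double from one round to the next. The probability of ever accepting an invalid histogram is therefore at most $2\sum_{i\ge1}\gamma^{2^i}\le\gamma$. Termination follows from the cost bound below. ∎

### 3.3 The Number of Pages Read

Since the separators depend on the sample, we need a bound that holds for many intervals at once.

**Lemma 2** *Let $\mathcal I$ be a nested family of subintervals of an interval $U$, and let $Y=\mu(U)$. For a sample $S$ of $r$ pages from a finitely supported distribution $P$, and all $t,x>0$,*

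$$\Pr\Big[\sup_{I\in\mathcal I}|\bar S(I)-\bar P(I)|\ge x\Big]\le4\exp\big(-rtx+r\,\mathbf E\psi(2tY)\big).$$

**Proof.** Let the pages be $\mu_i$, let $Y_i=\mu_i(U)$, and let $\xi_i$ be independent random signs. Symmetrization [12] gives

$$\mathbf E\exp\Big(rt\sup_I|\bar S(I)-\bar P(I)|\Big)\le\mathbf E\exp\Big(2t\sup_I\Big|\sum_i\xi_i\mu_i(I)\Big|\Big).$$

When $Y_i>0$, draw a point $p_i$ from $\mu_i$ conditioned on $U$. By Jensen's inequality, replacing $\mu_i(I)$ by $Y_i\mathbf 1[p_i\in I]$ cannot decrease the right side.

Given the pages and points, the sums are now partial sums of the $\xi_iY_i$ in one fixed order. By Lévy's inequality [12], the tail of their largest absolute value is at most twice the tail of $|\sum_i\xi_iY_i|$. The right side is thus at most $4(\mathbf E\cosh 2tY)^r\le4\exp(r\,\mathbf E\psi(2tY))$. Markov's inequality completes the proof. ∎

An *end piece* of $B_j^*$ is a subinterval of mass at most $w$ that shares an endpoint with it. Call a sample $S$ *good at $j$* if:

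- $|\bar S(I)-\bar P(I)|\le\epsilon/16$ for $I=B_j^*$ and for all its end pieces; and
- the sample mean of $Z_j^2$ is at most $\sigma^2+\epsilon$.

Let $t_0=f/w=\max\{1,fk\}$.

**Lemma 3** *A sample of $r$ pages fails to be good at $j$ with probability at most $11\exp(-c_3r\epsilon\min\{t_j,t_0\})$, where $c_3>0$ is an absolute constant.*

**Proof.** Let $t=\min\{t_j,t_0\}/768$. For any $W$ with $|W|\le Z_j$, inequality (1) gives

$$\mathbf Ee^{t(W-\mathbf EW)}\le e^{\mathbf E\psi(tW)}\le e^{\epsilon t/768}.$$

The sample mean of $W$ therefore exceeds $\mathbf EW+\epsilon/16$ with probability at most $e^{-r\epsilon t/32}$. We apply this to $W=\pm(X_j-1/k)$ and to $W=Z_j^2$.

Next let $U$ be a largest end piece at either end, and let $Y=\mu(U)$, so that $\mathbf EY=w$. If $Y>2/k$, then $Y\le2Z_j$. If $Y\le2/k$, convexity gives $\psi(2tY)\le\frac{kY}2\psi(4t/k)$. Using (1), $4t/k\le1$, and $w/k=\epsilon/t_0$, we obtain

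$$\mathbf E\psi(2tY)\le\frac{16\epsilon t^2}{t_j}+\frac{8\epsilon t^2}{t_0}\le\frac{\epsilon t}{32}.$$

By Lemma 2 with $x=\epsilon/16$, each of the two ends fails with probability at most $4e^{-r\epsilon t/32}$. ∎

**Proof of Theorem 1 (cost).** Imagine that the algorithm runs forever. Consider a round in which both the building sample and the validation sample are good at every $j$. We claim that, in both samples, every bucket of $H$ has sample mass within $3\epsilon/16$ of its true mass.

If $w=1/k$, every interval of mass at most $2/k$ is a sum or difference of at most three end pieces. Its sample mass is thus accurate to within $3\epsilon/16$. No bucket of $H$ has mass above $2/k$, since it would then hold more than $1/k$ of the building sample. The claim follows.

If $w=f<1/k$, the sample distribution function has error at most $k\epsilon/16+\epsilon/16<f$ at the ranks $j/k\pm f$. So the $j$th separator of $H$ has rank within $f$ of $j/k$. Each $B_j$ is then obtained from $B_j^*$ by adding or subtracting at most two end pieces, and the claim follows again.

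On the validation sample $S$ we now have $\Delta_S(H)\le3\epsilon/8$, $\Delta_S(H^*)\le\epsilon/16$, and $v_S(H^*)\le\sigma^2+\epsilon$. Lemma 1, applied to the table $S$, gives $v_S(H)\le c_1(\sigma^2+2\epsilon)$. By (2) and Definition 3,

$$R\ge\frac{\lambda}{\epsilon^2}\max\{\epsilon,\sigma^2/2\}.$$

Hence the round accepts, provided that $r$ exceeds a sufficiently large constant times $R$.

It remains to bound the probability that a sample is not good. We have $\ln k\le(1+L)t_0$. This is clear if $f\le1/k$, and otherwise $\ln k=\ln t_0+L$. As $\lambda\ge2$, it follows that $\epsilon Rt_0\ge1+\ln k$. For $y=c_3r/R\ge1$, Lemma 3 bounds the probability by

$$22\Big(\sum_je^{-y\epsilon Rt_j}+ke^{-y\epsilon Rt_0}\Big)\le22(\gamma^y+e^{-y})\le44e^{-y}.$$

Summing over the doubling values of $r$ gives expected cost $O(R)$. ∎

## 4 A Lower Bound for Every Table

### 4.1 Conflicting Tables

Before it can stop on $P$, an algorithm must rule out the tables on which all acceptable answers for $P$ are wrong.

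**Definition 4** *A finitely supported distribution $Q$ on pages* conflicts *with $P$ if $\Delta_Q(H)\ge3\epsilon/2$ for every $H$ that is valid for $P$. An integer $m$ is* sufficient *for $P$ if some randomized test on $m$ independent pages accepts $P$ with probability at least $1/2$ and accepts each conflicting $Q$ with probability at most $2\gamma$.*

If a correct algorithm has cost $T$ on $P$, then $m=\lfloor4T\rfloor$ is sufficient. The test accepts when the algorithm stops within $m$ pages and outputs a histogram valid for $P$. Under $P$, this has probability at least $3/4-\gamma$. Under a conflicting table, it has probability at most $\gamma$. The same bound holds when $Q$ has irrational weights, by approximating $Q$ with tables on the same pages.

We will show that every sufficient $m$ is $\Omega(R/\rho)$. We use the data processing inequality in the form

$$\mathrm{KL}(\pi\|\pi')\ge\pi(E)\ln\frac1{\pi'(E)}-\ln2, \tag{5}$$

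for distributions $\pi,\pi'$ and an event $E$. For sufficient $m$ and conflicting $Q$, it gives

$$m\,\mathrm{KL}(P\|Q)\ge\tfrac12(\lambda-\ln8)\ge\lambda/25. \tag{6}$$

For a function $h>-1$ on pages, let $P_h=(1+h)P/(1+\mathbf Eh)$. Expectations are under $P$ throughout this section. The following lemma defeats all valid histograms at once.

**Lemma 4** *Suppose that $h\ge0$ vanishes unless $Z_j>15/k$, and that $\mathbf E\,hZ_j=15\epsilon$. Then $P_h$ conflicts with $P$.*

**Proof.** The hypotheses give $\mathbf Eh\le f$ and $\mathbf E\,hX_j\ge15\epsilon$. The buckets of a valid histogram have mass at least $1/(2k)$, so at most three of them meet $B_j^*$ in positive mass. One of these, $B$, has $\mathbf E\,h\mu(B)\ge5\epsilon$. Therefore

$$\bar P_h(B)\ge\frac{1+4f}{k(1+f)}\ge\frac{1+2f}k.\qquad ∎$$

### 4.2 The Cost of One Bucket

**Lemma 5** *Every sufficient $m$ is $\Omega(\lambda/\epsilon+\lambda\sigma^2/\epsilon^2)$.*

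**Proof.** Form $Q$ by adding weight $20\epsilon$ on a page whose values exceed all those of $P$, and normalizing. The new page lies in the last bucket of any histogram valid for $P$. Since $1/k+3\epsilon/2\le7/8$, the mass of that bucket under $Q$ is at least

$$\frac{1/k+19\epsilon}{1+20\epsilon}\ge\frac1k+\frac{3\epsilon}2.$$

So $Q$ conflicts with $P$. As $\mathrm{KL}(P\|Q)\le20\epsilon$, inequality (6) gives $m=\Omega(\lambda/\epsilon)$.

We may now assume that $\sigma^2\ge128\epsilon$. Choose $j$ with $\sigma_j=\sigma$. For $h\ge-1/2$,

$$\mathrm{KL}(P\|P_h)\le\mathbf E[h-\ln(1+h)]\le\mathbf Eh^2.$$

By (6), it is enough to find such an $h$ with $P_h$ conflicting and $\mathbf Eh^2=O(\epsilon^2/\sigma^2)$.

If $\mathbf E[Z_j^2;\,Z_j>15/k]\ge\sigma^2/2$, take the multiple of $Z_j\mathbf 1[Z_j>15/k]$ to which Lemma 4 applies. It has $\mathbf Eh^2\le450\epsilon^2/\sigma^2$.

Otherwise let

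$$g=\min\{X_j-1/k,\ 15/k\},\qquad \eta=12\epsilon/\sigma^2,\qquad h=\eta(g-\mathbf Eg).$$

Then $\mathbf Eh=0$, $|h|\le\eta\min\{1,16/k\}\le1/2$, and $\mathbf Eh^2\le144\epsilon^2/\sigma^2$. Also $\mathbf E\,hX_j=\eta\,\mathbf E\,g(X_j-1/k)\ge\eta\sigma^2/2$.

Each separator of a valid histogram is within rank $k\epsilon=f$ of the perfect one. The symmetric difference of $B_j$ and $B_j^*$ thus has mass at most $2f$, and

$$\bar P_h(B_j)-\bar P(B_j)\ge\eta(\sigma^2/2-32\epsilon)\ge3\epsilon.$$

So $P_h$ conflicts with $P$. ∎

### 4.3 The Cost of Many Buckets

The next lemma is the reason that the gap between our bounds does not grow with $k$. A page can be heavily concentrated in only a few buckets. Among many noisy buckets, we can therefore find many whose noise comes from disjoint sets of pages, and an algorithm must pay for checking all of them.

**Lemma 6** *Suppose that $t_j\le t<\infty$ for $M$ buckets, where $\ln M\ge40(1+t+\ln(1/f))$. Then every sufficient $m$ is $\Omega(\ln M/(\epsilon t))$.*

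**Proof.** Let $a=f/(4(1+t))$. The hypothesis gives $a\ge15/M\ge15/k$ and $aM/8\ge\sqrt M\ge e^{20}$. Call a page a *spike for $j$* if $Z_j>a$. A spike has $X_j>a$, so each page is a spike for at most $1/a$ buckets.

For each of the $M$ buckets, let $g_j=\psi(t_jZ_j)/(t_jZ_j)$, with $g_j=0$ when $Z_j=0$. Then

$$\mathbf E\,g_jZ_j=\epsilon,\qquad \ln(1+g_j)\le tZ_j.$$

Pages that are not spikes for $j$ contribute at most $ta\,\mathbf EZ_j\le2ta/k\le\epsilon/2$ to $\mathbf E\,g_jZ_j$. The spikes thus contribute at least $\epsilon/2$.

*Disjoint sets of pages.* Select each of the $M$ buckets independently with probability $a/4$. For a selected $j$, let $A_j$ consist of its spikes that are spikes for no other selected bucket. Given that $j$ is selected, each of its spikes is excluded with probability at most $1/4$. By Markov's inequality, $\mathbf E[g_jZ_j;A_j]\ge\epsilon/4$ with probability at least $1/2$.

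Hence some selection yields $M'\ge aM/8$ buckets with this property, and their sets $A_j$ are disjoint. For each of them, multiply $g_j\mathbf 1_{A_j}$ by a factor in $[15,60]$ to obtain $h_j$ with $\mathbf E\,h_jZ_j=15\epsilon$. By Lemma 4, $Q_j=P_{h_j}$ conflicts with $P$. Since $\ln(1+h_j)\le60tZ_j$, Jensen's inequality gives

$$\mathrm{KL}(Q_j\|P)\le\mathbf E(1+h_j)\ln(1+h_j)-\ln(1+\mathbf Eh_j)\le\mathbf E\,h_j\ln(1+h_j)\le900\epsilon t .$$

*Testing.* Suppose that $900\epsilon tm\le\frac1{10}\ln M'$. Let $\Lambda_j$ be the likelihood ratio of $Q_j$ to $P$ on $m$ pages, and let $\Lambda_j'=\min\{\Lambda_j,\sqrt{M'}\}$.

The event $\Lambda_j>\sqrt{M'}$ has probability at most $1/\sqrt{M'}$ under $P$. By (5), it has probability at most $0.3$ under $Q_j$. Hence $\mathbf E\Lambda_j'\ge0.7$. Also $\mathrm{Var}\,\Lambda_j'\le\sqrt{M'}$.

The numbers of times that the various pages are drawn form a multinomial vector. Nondecreasing functions of disjoint sets of coordinates of such a vector have nonpositive covariance [11]. Each $\Lambda_j'$ is a nondecreasing function of the coordinates in $A_j$. The average $\Lambda'$ of the $\Lambda_j'$ therefore has variance at most $1/\sqrt{M'}$.

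The acceptance probability of the test, averaged over the $Q_j$, is now at least

$$\mathbf E[\Lambda';\text{accept}]\ge0.7\cdot\tfrac12-(M')^{-1/4}>0.2\ge2\gamma.$$

This is a contradiction. Since $M'\ge\sqrt M$, the lemma follows. ∎

**Proof of Theorem 2.** Let $m$ be sufficient, and sort the numbers $t_1,\dots,t_k$ as $t_{(1)}\le\dots\le t_{(k)}$. By Lemma 5 and (2),

$$\epsilon m=\Omega\big(\lambda\max\{1,1/t_{(1)}\}\big). \tag{7}$$

Since $\sum_{M\ge1}1/(2M^2)<1$, Definition 3 gives

$$\epsilon R\le\max\Big\{\lambda+L,\ \max_{1\le M\le k}\frac{\lambda+\ln2+2\ln M}{t_{(M)}}\Big\}.$$

In view of (7) and the identity $\lambda+L=\rho\lambda$, it remains to show that $(\ln M)/t=O(\rho\epsilon m)$ whenever $t=t_{(M)}$ is finite.

If $\ln M<40(1+t+L)$, this follows from (7). Otherwise $k\ge M>e^L$, which forces $L=\ln(1/f)$, and Lemma 6 applies. ∎

### 4.4 Algorithms That Choose Their Pages

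**Theorem 4** *Let $P$ be a table with $N\ge CR(P)^2$ pages, for a sufficiently large absolute constant $C$. Consider an algorithm that knows $N$, chooses page addresses adaptively, and succeeds with probability at least $1-\gamma$ on every list of $N$ pages. On a uniformly random ordering of the pages of $P$, its expected number of reads is $\Omega(R(P)/\rho)$.*

**Proof.** Call this expectation $T$. We may assume that $T\le R$, and it is enough to show that $m=\lfloor4T\rfloor$ is sufficient. The test runs the algorithm, answering each new address with the next sampled page. It accepts if the algorithm stops within $m$ reads with a histogram valid for $P$.

Under $P$, the $m$ draws come from distinct positions with probability at least $1-m^2/N\ge0.9$. Conditioned on this, the algorithm sees a random ordering of $P$. The test thus accepts with probability at least $0.9(3/4-\gamma)>1/2$.

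Under a conflicting $Q$, the algorithm sees a table of $N$ independent pages from $Q$. Apply Lemma 2 with $Y=1$, $x=\epsilon/5$, and $t=\epsilon/40$. Except with probability $4e^{-N\epsilon^2/400}\le\gamma$, the distribution function of this table is within $\epsilon/5$ of that of $\bar Q$. In that event, no histogram valid for $P$ is valid for the table. The test therefore accepts with probability at most $2\gamma$. ∎

## 5 The Inherent Cost of Not Knowing the Table

We now prove Theorem 3. We construct tables in which a valid histogram may be shifted to many positions, but every position requires knowing a large group of hidden bits. A general algorithm must learn one whole group. An algorithm that has the bits built in can check that *most* positions are safe and then pick one at random.

If $L=O(\lambda)$, the theorem is trivial. We may therefore assume that $D=\lfloor e^{L/20}\rfloor$ exceeds both $1/\gamma$ and a large absolute constant.

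### 5.1 The Tables

Set

$$M=D^4,\quad K=(2M+1)D,\quad \beta=K^{-2},\quad g=4\epsilon/\beta,\quad p=Kg,\quad \ell=w/M.$$

Since $k\ge w/\epsilon=e^L\ge D^{20}$, we have

$$g\le\ell/100,\quad K\epsilon\le\ell/100,\quad \ell\le1/(100k),\quad K\le k/100,\quad p\le1/2.$$

Divide the *sites* $1,\dots,K$ into groups $G_{-M},\dots,G_M$ of size $D$. With $k_0=\lceil k/2\rceil$, give site $j\in G_i$ the center

$$z_j=(k_0+4j)/k+i\ell.$$

The centers lie in $[0.5,0.55]$ and are at least $2/k$ apart. Define

$$I_j^-=(z_j-\ell-g/2,\ z_j-\ell],\qquad I_j^+=(z_j+\ell,\ z_j+\ell+g/2].$$

The *span* of site $j$ is the smallest interval containing both. These $2K$ intervals and the gaps around them partition $[0,1]$. Each part represents one value of the column, in increasing order, and we identify the part linearly with that value's interval $[v,v+1)$.

There are two kinds of pages. The *plain* page $\nu$ is uniform on the union of the gaps. For $x\in\{-1,1\}^K$, the *signed* page $\mu_x$ puts mass $1/K$ on each $I_j^{x_j}$.

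For $\theta\in\{-1,1\}^K$, a random page of $P_\theta$ is plain with probability $1-p$. Otherwise it is $\mu_x$, where the $x_j$ are independent and $\mathbf Ex_j=\beta\theta_j$. All parameters are rational, so these are finite tables with a common page size $b$.

Under $P_\theta$, mass equals length on the gaps, while $I_j^\pm$ has mass $g/2\pm2\epsilon\theta_j$. Thus rank equals position outside the spans, and differs from it by at most $2\epsilon$ inside them.

### 5.2 Building a Histogram Is Expensive

**Lemma 7** *Every correct algorithm has cost $\Omega(L/(p\beta^2))$ on some $P_\theta$.*

**Proof.** Given a histogram, let $\hat\theta_j$ be the sign of $|B|-1/k$, where $|B|$ is the length within $[0,1]$ of the bucket containing $z_j-\ell$. We claim that if the histogram is valid for $P_\theta$, then $\hat\theta$ agrees with $\theta$ on an entire group.

Some separator has rank $k_0/k+u$ with $|u|\le w$. If $w=f$, the $k_0$th separator has this property. If $w=1/k$, the separator nearest in rank to $k_0/k$ does. Choose $i$ with $|u-i\ell|\le\ell/2$.

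For $j\in G_i$, the separator $4j$ places further on lies within $\ell/2+4K\epsilon+2\epsilon<\ell$ of $z_j$. It thus lies between $I_j^-$ and $I_j^+$. The bucket $B$ ending there has mass between $1/(2k)$ and $3/(2k)$, so it contains $I_j^-$ and meets no other span. Its mass is $|B|-2\epsilon\theta_j$, and validity forces $\hat\theta_j=\theta_j$. This proves the claim.

Suppose that the cost is at most $T$ on every $P_\theta$. The expected number of signed pages read is at most $pT$. By Markov's inequality and the claim, $s=\lfloor4pT\rfloor$ independent vectors $x$ suffice to guess some entire group with probability at least $3/4-\gamma>1/2$.

Take $\theta$ uniformly at random. The two possible laws of $x_j$ have divergence at most $3\beta^2$. A test between two equally likely laws with divergence $\kappa$ errs with probability at least $e^{-\kappa}/4$ [14]. So the best guess for $\theta_j$ errs with probability at least $e^{-3s\beta^2}/4$.

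The bits, together with their observations, are independent across sites. A union bound over the groups therefore gives

$$\tfrac12\le(2M+1)\exp\big(-\tfrac D4e^{-3s\beta^2}\big).$$

For large $D$, this implies $s\ge\ln D/(6\beta^2)$, and the lemma follows. ∎

### 5.3 Checking a Random Histogram Is Cheap

**Lemma 8** *For every $\theta$, $\mathrm{OPT}(P_\theta)=O(\lambda/(p\beta^2))$.*

**Proof.** *The candidates.* Let $\chi(y)=\min\{1,4y,4-4y\}$. For each integer $0\le i\le M/20$, let $H_i$ have its $q$th separator at rank $q/k+i\ell\chi(q/k)$ in $P_\theta$. Its error on $P_\theta$ is at most $4i\ell/k\le\epsilon/5$.

Say that $H_i$ *cuts* a site if it has a separator in that site's span. Near the spans, the separators have ranks $q/k+i\ell$, and these are at least $\ell$ apart for distinct pairs $(q,i)$. A span has mass less than $3\ell$. Each site is therefore cut by at most three candidates.

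*When candidates fail.* Let $Q$ be any table. Let $\omega$ be its fraction of pages that are neither plain nor signed, let $p'$ be its fraction of signed pages, and let

$$d=\mathbf E_Q[x\mid\text{signed}]-\beta\theta,$$

with $d=0$ if $p'=0$.

A bucket $B$ of $H_i$ meets at most one span, and has $\nu(B)\le1/K$ and $\mu_x(B)\le1/K$. Moreover, $\mu_x(B)$ depends on $x_j$ only if $H_i$ cuts $j$, and then with a coefficient of magnitude at most $1/(2K)$. As $p/(2K)=2\epsilon/\beta$,

$$\Delta_Q(H_i)\le\frac\epsilon5+\omega+\frac{|p'-p|}K+\frac{2\epsilon}\beta\max_{j\text{ cut by }H_i}|d_j| .$$

So $H_i$ is valid if $\omega\le\epsilon/5$, $|p'-p|\le K\epsilon/5=p\beta/20$, and $|d_j|\le\beta/5$ at all sites that it cuts.

Call $Q$ *bad* if more than a fraction $\gamma/4$ of the candidates are invalid for it. If a bad $Q$ meets the conditions on $\omega$ and $p'$, then $|d_j|>\beta/5$ for at least $\gamma M/240$ sites. Hence every bad $Q$ satisfies

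$$\omega>\frac\epsilon5,\quad\text{or}\quad|p'-p|>\frac{p\beta}{20},\quad\text{or}\quad\|d\|_2^2\ge2\zeta,\qquad\text{where }\zeta=\frac{D^3\beta^2}{12000}. \tag{8}$$

*A test.* Draw $m_0=\lceil C/(p\beta^2)\rceil$ pages, for a large constant $C$. Reject if any page is neither plain nor signed, or if the fraction of signed pages differs from $p$ by more than $p\beta/40$.

Since $m_0\epsilon\ge C$, the first case of (8) is rejected with probability at least $0.9$. The observed fraction has variance at most $p'/m_0$. By Chebyshev's inequality, the second case is rejected, and $P_\theta$ passes, each with probability at least $0.9$.

If the sample passes, split its first $3s$ signed pages into three batches of $s=\beta^{-2}=K^4$. Given the kinds of the sampled pages, their sign vectors are independent and identically distributed.

Reject if, in the first batch, the mean of some $x_jx_{j'}$ with $j\ne j'$ exceeds $1/K$ in absolute value. By Hoeffding's inequality [2], all these means are accurate to within $1/(2K)$ except with probability $K^2e^{-K^2/8}$. Outside this event, $P_\theta$ passes and any $Q$ with some $|\mathbf E_Q[x_jx_{j'}\mid\text{signed}]|>2/K$ is rejected. For every remaining $Q$, the covariance matrix $\Sigma$ of $x$ has operator norm at most $3$.

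Finally, let $\bar x'$ and $\bar x''$ be the means of the other two batches. Reject if

$$W=\langle\bar x'-\beta\theta,\ \bar x''-\beta\theta\rangle$$

exceeds $\zeta$, and otherwise accept. We have $\mathbf EW=\|d\|_2^2$ and

$$\mathrm{Var}\,W=\frac{\mathrm{tr}\,\Sigma^2}{s^2}+\frac{2d^{\mathsf T}\Sigma d}s\le9K\beta^4+6\beta^2\|d\|_2^2 .$$

Since $K\le3D^5$, Chebyshev's inequality shows that this step distinguishes $d=0$ from $\|d\|_2^2\ge2\zeta$ with error $O(1/D)$. Altogether, the test accepts $P_\theta$ with probability at least $3/4$, and accepts each bad table with probability at most $1/4$.

*The algorithm.* For $a=1,2,\dots$, let trial $a$ take the majority of $O(\lambda+a)$ independent tests, so that it errs with probability at most $\gamma2^{-a-2}$. Alternate, page by page, between this sequence of trials and the algorithm of Section 3.1 run with failure probability $\gamma/2$. If that algorithm stops first, output its histogram. If a trial accepts first, output a uniformly random candidate.

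On a bad table, some trial accepts with probability at most $\gamma/4$. On any other table, a random candidate is invalid with probability at most $\gamma/4$. The combined algorithm is therefore correct. On $P_\theta$, each trial accepts with probability at least $3/4$, so the cost is $O(\lambda m_0)$. ∎

**Proof of Theorem 3.** By Lemmas 7 and 8, every correct algorithm costs $\Omega(L/\lambda)$ times $\mathrm{OPT}(P_\theta)$ on some $P_\theta$. In the range under consideration, $L/\lambda=\Omega(\rho)$. ∎
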